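\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bG}{{\boldsymbol G}}
\newcommand{\bI}{{\boldsymbol I}}
\newcommand{\bK}{{\boldsymbol K}}
\newcommand{\bL}{{\boldsymbol L}}
\newcommand{\BR}{\mathbb R}
\newcommand{\BE}{\mathbb E}
\newcommand{\BI}{\mathbb I}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Uc}{\mathcal U}
\newcommand{\PEN}{\mathrm{PEN}}
\newcommand{\deff}{\tilde d}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
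\newtheorem{remark}{Remark}

\title{Minimax Kernelized Bandits for Every Convex Graph Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-user kernelized bandit, a graph indicates which of $n$ users have similar reward functions. Wu and Amini measure similarity by the quadratic Laplacian penalty and prove regret $\tilde\Oc(\deff\sqrt T)$ in terms of an effective dimension $\deff$. We allow an arbitrary convex penalty on each edge, which covers total variation, Huber and $p$-Laplacian homophily, and we determine the minimax regret. For every graph, every such penalty and every bounded arm kernel of rank at least two, it is $\sqrt{D_TT}$ up to logarithmic factors when each round offers a bounded number of arms. Here $D_T$ is an explicit \emph{separation dimension}. In the Laplacian case it is at most the worst-case $\deff$, up to logarithms. Unrestricted arm sets cost at most an extra factor that depends on neither the graph nor the penalty, and for linear arms we determine the rate in that setting too. The main tool is a random ordering of the users along which every admissible reward is nearly piecewise constant, with a nearly optimal number of pieces. It also yields an algorithm that updates only logarithmically many single-user Gaussian processes per round and is nearly minimax for the squared exponential kernel.
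\end{abstract}

\section{Introduction}

When many users share one recommender, a graph on the users can tell the learner whose feedback is relevant to whom. In the Gang of Bandits model~\cite{gang}, each user $u$ has an unknown reward function $f_u$, users arrive one at a time, and only the reward of the recommended arm is observed. The graph helps through \emph{homophily}: the differences $f_i-f_j$ along its edges are small in aggregate. We ask how much regret such an assumption saves on a given graph.

The usual way to aggregate these differences is to sum their squares~\cite{gang,horde,yang}. Wu and Amini~\cite{wu} take each $f_u$ in a reproducing kernel Hilbert space (RKHS) and identify this Laplacian penalty with a squared norm in a larger RKHS. Gaussian process (GP) bandit algorithms then have regret $\tilde\Oc(\deff\sqrt T)$. Their argument needs the penalty to be quadratic, and it gives no lower bound for a given graph. The first restriction is costly when tastes change abruptly across a few edges. Section~\ref{sec:examples} gives a class with minimax regret $\tilde\Theta(T^{2/3})$ such that every Laplacian ball containing it has minimax regret $\Omega(T^{3/4})$. Appendix~\ref{sec:related} reviews the literature.

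We let each edge carry its own convex penalty. There is then no Hilbert norm or spectrum to work with. In their place we use two sequences. The radius $r_k$ measures how far the penalty lets $k$ users move independently. The width $\omega_q$ measures how much uncertainty about one user remains after $q-1$ well-chosen noiseless observations. The regret is governed by
\[
D_T=\max_{k,q\ge1}\ \min\Big\{kq,\ \frac{T r_k^2\omega_q^2}{q}\Big\}.
\]
Informally, $D_T$ counts the user--arm pairs whose rewards can be set independently at a scale that $T$ observations can resolve. The main work is to show that such independent pairs are the only obstacle to learning, whatever the graph and the penalty.

The contributions are as follows.
\begin{itemize}
\item We construct in polynomial time a random ordering of the users that reduces any graph and any convex edge penalty to a change-point problem on a line (Theorem~\ref{thm:order}).
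\item We prove regret $\tilde\Oc(\sqrt{AD_TT})$ against adaptively chosen users and arm sets (Theorem~\ref{thm:chain}). The factor $A$ is at most the number of arms per round, and at most twice the \emph{single-user} information gain.
\item We prove a lower bound of order $\sqrt{D_TT}$ for every graph and penalty, using two arms per round (Theorem~\ref{thm:lower}). For linear arms we also find the minimax rate with unrestricted arm sets (Theorem~\ref{thm:linear}).
\item For the Laplacian penalty we bound $D_T$ and $A$ by the worst-case effective dimension, which recovers the worst-case bound of~\cite{wu} up to logarithms (Proposition~\ref{prop:compare}).
\item We give an algorithm whose cost per round is logarithmic in $n$. Its regret bound is larger only by the square root of the single-user information gain (Theorem~\ref{thm:tree}).
\end{itemize}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the norm of the arm RKHS. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\tilde\Oc$ and $\tilde\Theta$ hide powers of $\Lambda:=\log(2nT/\delta)$, where $\delta\in(0,1/6)$ is a confidence parameter. We put $J:=\lceil\log_2(2n)\rceil$.

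\section{Problem Formulation}

\subsection{Multi-User Bandits with Kernel Rewards}

Let $\Uc=[n]$ be the users and $\Dc$ the arms. Let $K_x$ be a kernel on $\Dc$ with RKHS $\Hc_x$ and feature map $\varphi(\bx)=K_x(\bx,\cdot)$. The rewards $f=(f_1,\dots,f_n)\in\Hc_x^n$ are fixed before the learner draws any random bits. We also write $f(\bx,u)=f_u(\bx)$.

In round $t\in[T]$ the environment reveals a user $u_t$ and a finite nonempty set $\Dc_t\subseteq\Dc$. Both may depend on $f$ and on the entire past. The learner picks $\bx_t\in\Dc_t$ and sees $y_t=f_{u_t}(\bx_t)+\epsilon_t$. The regret is
\[
\Rc_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{\bx\in\Dc_t}f_{u_t}(\bx)-f_{u_t}(\bx_t).
\]
Let $M\le\infty$ be a known bound on $|\Dc_t|$. We describe the arm kernel by its information gain and its widths:
\begin{align*}
\gamma_T^x&:=\sup_{\bx_1,\dots,\bx_T}\log\det\big(\bI+[K_x(\bx_s,\bx_t)]_{s,t}\big),\\
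\omega_q&:=\inf_{X\subseteq\Dc,\ |X|\le q-1}\ \sup_{\bx\in\Dc}\ \mathrm{dist}\big(\varphi(\bx),\mathrm{span}\,\varphi(X)\big).
\end{align*}
Finally, set $A:=\min\{M,2\gamma_T^x\}$. None of these quantities involves the graph.

\subsection{A Convex Model for Graph Homophily}

Add to the user graph a node $0$, join it to every user, and set $f_0=0$. Let $\Ec$ be the enlarged edge set. Each $e\in\Ec$ carries a known convex nondecreasing function $\psi_e:[0,\infty)\to[0,\infty)$ with $\psi_e(0)=0$. The choice $\psi_e\equiv0$ is allowed. Define
\begin{equation}\label{eq:pen}
\PEN_\psi(f):=\sum_{e=\{i,j\}\in\Ec}\psi_e(\|f_i-f_j\|),\qquad
\Cc_\psi:=\Big\{f:\ \PEN_\psi(f)\le1,\ \max_u\|f_u\|\le1\Big\}.
\end{equation}
The same formula defines $\PEN_\psi(h)$ for a scalar function $h$ on $\Uc$, with $h(0)=0$. The smoothness assumption of~\cite{wu} is the case
\begin{equation}\label{eq:lap}
\psi_{ij}(s)=w_{ij}s^2/B_\rho^2,\qquad \psi_{i0}(s)=\rho s^2/B_\rho^2 .
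\end{equation}
Total variation is $\psi_e(s)=w_es/B$. Other powers $s^p$ with $p\ge1$, Huber functions, and different choices on different edges are also covered.

\subsection{From a Convex Penalty to an Ordering of the Users}

\begin{definition}[Separation Radius]\label{def:radius}
For $k\le n$, let $r_k$ be the largest $r\in(0,1]$ for which there are functions $h_1,\dots,h_k:\Uc\to[0,\infty)$ with disjoint supports such that $\max_u h_a(u)=r$ and $\PEN_\psi(h_a)\le1/k$ for all $a$. For $k>n$, let $r_k=0$.
\end{definition}

The maximum exists by continuity and compactness. Taking $h_1(u)=\|f_u\|$ shows that
\begin{equation}\label{eq:r1}
\max_u\|f_u\|\le r_1\qquad\text{for all }f\in\Cc_\psi .
\end{equation}
The next theorem plays the role that the multi-user kernel plays in~\cite{wu}.

\begin{theorem}[User Ordering]\label{thm:order}
Let $k\ge1$, and let $r>0$ satisfy $r\ge r_k$. There is a random ordering of $\Uc$, depending only on $(\psi,k,r)$, with the following property. For each $f\in\Cc_\psi$, with probability at least $1/2$, the ordering can be split into at most $84Jk$ intervals such that
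\[
\|f_u-f_v\|\le 8Jr\qquad\text{whenever $u$ and $v$ lie in the same interval.}
\]
The ordering can be sampled with polynomially many arithmetic operations and inversions of the functions $\psi_e$.
\end{theorem}

We call this a \emph{$(k,r)$-ordering}, and we call a split as in the theorem \emph{good}. The good split depends on $f$, but the ordering does not. Apart from the factors $\Oc(J)$, even an arbitrary partition chosen with knowledge of $f$ cannot do better. Indeed, if $k\le\min\{n,\dim\Hc_x\}$, then Lemma~\ref{lem:glue} with orthogonal $g_a$ gives an $f\in\Cc_\psi$ with $k$ users at mutual distance $r_k/\sqrt2$.

\section{Ordered Kernelized Bandit Algorithms}

Theorem~\ref{thm:order} leaves the learner with a small number of unknown change points. Each guess about their positions defines a multi-user kernel, and we average over the guesses.

\subsection{A Mixture of Gaussian Processes}

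Let $\{\bG^\theta\}_{\theta\in\Theta}$ be a finite family of positive semidefinite $n\times n$ matrices with prior probabilities $\pi_\theta>0$. Put
\[
K^\theta((\bx,u),(\bx',v))=\bG^\theta_{uv}K_x(\bx,\bx').
\]
Let $\mu_t^\theta$ be the posterior mean after $t$ rounds of the centered GP with kernel $K^\theta$ and unit noise variance. Let $\bar\mu_t^\theta$ be $\mu_t^\theta$ clipped to $[-1,1]$. The weights and the prediction are
\begin{equation}\label{eq:mix}
W_t^\theta=\pi_\theta\exp\Big(-\frac14\sum_{s\le t}\big(y_s-\bar\mu^\theta_{s-1}(\bx_s,u_s)\big)^2\Big),\qquad
\hat y_t(\bx)=\frac{\sum_\theta W_{t-1}^\theta\,\bar\mu_{t-1}^\theta(\bx,u_t)}{\sum_\theta W^\theta_{t-1}}.
\end{equation}
We use two families. Both take a parameter $D\in[1,T]$, which is set in Section~\ref{sec:regret}.

\textbf{Chained family (\texttt{Chain-GP}).} Let $m=\lfloor\log_2D\rfloor+1$. For $0\le i\le m$ put
\[
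q_i=\lfloor D/2^i\rfloor+1,\qquad
\bar r_i=\min\Big\{1,\frac{\sqrt{q_iD/T}}{\omega_{q_i}}\Big\},\qquad
s_i=\frac{J\bar r_i^2}{q_i},
\]
with $\bar r_i=1$ if $\omega_{q_i}=0$. For each level $i\in[m]$, draw $\lceil\log_2(m/\delta)\rceil$ independent $(2^i,\bar r_i)$-orderings. An index $\theta$ selects, at each level, one ordering and a split of it into at most $84J2^i$ intervals. Let $c_i(u)$ be the first user in the level-$i$ interval that contains $u$. Define $a_m=c_m$ and $a_i=c_i\circ a_{i+1}$ for $1\le i<m$. Then
\begin{equation}\label{eq:chain}
\bG^\theta_{uv}=\sum_{i=0}^{m-1}s_i\,\BI\{a_{i+1}(u)=a_{i+1}(v)\},
\end{equation}
and $\pi$ is uniform. Coarse levels learn many arm features for a few groups of users. Fine levels learn a few features for many groups.

\textbf{Tree family (\texttt{Tree-GP}).} Draw $R=\lceil\log_2(1/\delta)\rceil$ independent $(\lfloor D\rfloor+1,\sqrt{D/T})$-orderings. Halve each ordering recursively to get a binary tree of intervals whose leaves are single users. An index $\theta$ selects one tree and a \emph{pruning} of it, that is, a subtree that contains the root and in which every node has zero or two children. Set $\bG^\theta_{uv}=1$ if $u$ and $v$ lie in the same leaf of the pruning, and $\bG^\theta_{uv}=0$ otherwise. The prior picks a tree uniformly and, starting at the root, expands each non-singleton node with probability $1/2$.

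\subsection{Decision Strategy}

Given $\eta>0$, both algorithms draw $\bx_t$ from a distribution $p_t$ on $\Dc_t$ that minimizes
\begin{equation}\label{eq:decision}
\max_{\|g\|\le1,\ \bx^*\in\Dc_t}\ \BE_{\bx\sim p}\Big[g(\bx^*)-g(\bx)-\eta\big(g(\bx)-\hat y_t(\bx)\big)^2\Big].
\end{equation}
This is the estimation-to-decisions rule of Foster et al.~\cite{dec}. The function $g$ ranges over the rewards of one user, so the price of exploration does not depend on the graph. The objective is convex in $p$. For each $\bx^*$, the inner problem maximizes a concave quadratic over a ball of dimension at most $|\Dc_t|$.

\subsection{Practical Implementation}

For \texttt{Tree-GP}, the mixture~\eqref{eq:mix} can be evaluated exactly by keeping one single-user GP at each tree node (Appendix~\ref{sec:recursion}). A round queries and updates only the nodes that contain $u_t$, and there are at most $RJ$ of them. For the linear kernel on $\BR^d$, a round takes $\Oc(RJ(d^2+d|\Dc_t|))$ operations plus the solution of~\eqref{eq:decision}, whose size does not depend on $n$. We know of no comparable shortcut for \texttt{Chain-GP}, whose family is exponentially large.

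\section{Regret Analysis}\label{sec:regret}

\subsection{Assumptions}

\begin{assumption}[Noise]\label{as:noise}
Given the past and $(u_t,\Dc_t,\bx_t)$, the noise satisfies $\BE e^{z\epsilon_t}\le e^{z^2/2}$ for all $z\in\BR$.
\end{assumption}
\begin{assumption}[Normalized Arm Kernel]\label{as:kernel}
$\sup_{\bx}K_x(\bx,\bx)=1$. Equivalently, $\omega_1=1$.
\end{assumption}
\begin{assumption}[Convex Homophily]\label{as:class}
$f\in\Cc_\psi$.
\end{assumption}

These assumptions are in force throughout. Those of~\cite{wu} reduce to them, with a penalty of the form~\eqref{eq:lap}, after normalizing $K_x$ and dividing rewards by $\max\{\sigma,B_\rho K_{\max}^{1/2}\}$. Here $\sigma$ is their noise level and $K_{\max}$ is the supremum of the diagonal of their multi-user kernel.

\subsection{High Probability Prediction Bound}

The rule~\eqref{eq:decision} needs no confidence intervals. It needs only a bound on the sum of the errors
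\[
e_t:=\BE_{\bx\sim p_t}\big(\hat y_t(\bx)-f_{u_t}(\bx)\big)^2 .
\]
The next theorem gives one by standard aggregation arguments. The true reward need not lie in any RKHS of the family.

\begin{theorem}[Prediction Bound]\label{thm:predict}
Before the first round, fix a family, an index $\theta$, and a function $\tilde f$ in the RKHS of $K^\theta$ with norm $\|\tilde f\|_\theta$. Suppose $\sup|\tilde f-f|\le\zeta$. Let $\bK_T^\theta$ be the Gram matrix of the played pairs, and let $\gamma_T^\theta=\log\det(\bI+\bK^\theta_T)$. With probability at least $1-4\delta$,
\[
\sum_{t=1}^Te_t\le168\Big(\log\frac1{\pi_\theta\delta}+\|\tilde f\|_\theta^2+\gamma_T^\theta+T\zeta^2\Big).
\]
\end{theorem}

\subsection{Regret Bounds via the Separation Dimension}

\begin{definition}[Separation Dimension]
$D_T:=\max_{k,q\ge1}\min\{kq,\ Tr_k^2\omega_q^2/q\}$.
\end{definition}

We always have $0<D_T\le T$. If $D_T<1$, then $Tr_1^2\le D_T$, and by~\eqref{eq:r1} every policy has regret at most $2\sqrt{D_TT}$. The next two theorems treat $D_T\ge1$. They also hold with $D_T$ replaced by any upper bound on it in $[1,T]$.

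\begin{theorem}[Regret Bound of \texttt{Chain-GP}]\label{thm:chain}
Run \texttt{Chain-GP} with $D=D_T$ and $\eta=\sqrt{AT/(\Lambda^3D_T)}$. With probability at least $1-6\delta$,
\[
\Rc_T\le C\Lambda^{3/2}\sqrt{A\,D_T\,T}.
\]
\end{theorem}

\begin{theorem}[Regret Bound of \texttt{Tree-GP}]\label{thm:tree}
Run \texttt{Tree-GP} with $D=D_T$ and $\eta=\sqrt{AT/(\Lambda^2\gamma_T^xD_T)}$. With probability at least $1-6\delta$,
\[
\Rc_T\le C\Lambda\sqrt{A\,\gamma_T^x\,D_T\,T}.
\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let the noise be standard Gaussian and let $\omega_2>0$. For every graph, every $\psi$ and every $T$, there is a fixed sequence of users and two-element arm sets on which every policy satisfies
\[
\sup_{f\in\Cc_\psi}\BE\Rc_T\ge c\,\omega_2\sqrt{D_T\,T}.
\]
\end{theorem}

The number $\omega_2$ depends only on $K_x$, and it is positive whenever $\dim\Hc_x\ge2$. For such a kernel and bounded $M\ge2$, the minimax regret is therefore $\tilde\Theta(\sqrt{D_TT})$, uniformly over graphs and penalties. For the squared exponential kernel on a bounded subset of $\BR^d$ we have $\gamma_T^x=\Oc(\log^{d+1}T)$~\cite[Theorem 5]{srinivas}. In that case the same rate holds for every $M\ge2$, and \texttt{Tree-GP} attains it.

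For linear arms, unrestricted arm sets do change the rate, and the radii again determine it.

\begin{theorem}[Linear Arms]\label{thm:linear}
Let $K_x(\bx,\bx')=\bx^\top\bx'$ on the unit ball of $\BR^d$, let $M=\infty$, and put
\[
\Phi_T:=\max_{k\ge1}\min\{d\sqrt{kT},\ Tr_k\}.
\]
For every graph and every $\psi$, the minimax expected regret lies between $c\,\Phi_T$ and $C\,\Phi_T\log(2nT)$.
\end{theorem}

For large $T$ we have $D_T=nd$ and $\Phi_T=d\sqrt{nT}$, while $A=\Oc(d\log T)$. So the factor $\sqrt A$ in Theorem~\ref{thm:chain} cannot be removed in general.

\subsection{Analysis of the Separation Dimension}\label{sec:examples}

\begin{proposition}\label{prop:compare}
Take the penalty~\eqref{eq:lap} and any $\lambda>0$. Let $\bL$ be the graph Laplacian, and let $\bK_T$ be the Gram matrix of the kernel $[(\bL+\rho\bI)^{-1}]_{uv}K_x(\bx,\bx')$ on $T$ user--arm pairs. Let $\gamma_T^{\max}$ be the supremum of $\log\det(\bI+\bK_T/\lambda)$ over these pairs. Then
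\[
D_T\le2\gamma_T^{\max}+\lambda B_\rho^2,\qquad \gamma_T^x\le\max\{1,\lambda/K_{\max}\}\,\gamma_T^{\max}.
\]
\end{proposition}

\textbf{Case 1: The Laplacian Penalty.} Treat $\lambda,B_\rho,K_{\max}$ as constants, as in~\cite{wu}. Let $\deff=\gamma_T^{\max}/\log(1+TK_{\max}/\lambda)$ be the worst-case value of their effective dimension. Then Theorem~\ref{thm:chain} gives
\[
\Rc_T=\tilde\Oc\big(\sqrt{A\,\deff\,T}\big),\qquad A=\tilde\Oc(\deff).
\]
One factor $\sqrt{\deff}$ in their bound is thus replaced by a quantity that ignores the graph. For bounded $M$, \texttt{Tree-GP} also achieves $\tilde\Oc(\deff\sqrt T)$.

\textbf{Case 2: Total Variation.} Let $\psi_e(s)=w_es/B$, and let $w(\partial S)$ be the weight of the edges in $\Ec$ that leave $S$. For $h\ge0$ we have $\PEN_\psi(h)=B^{-1}\int_0^\infty w(\partial\{h>s\})\,ds$. Replacing each $h_a$ by a multiple of the indicator of its cheapest nonempty level set gives
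\[
r_k=\min\Big\{1,\frac{B}{k\,\mathrm{cut}_k}\Big\},\qquad
\mathrm{cut}_k:=\min_{\substack{S_1,\dots,S_k\subseteq\Uc\\ \text{disjoint, nonempty}}}\ \max_a w(\partial S_a).
\]
The minimax regret is then determined by the multiway cuts of the graph.

\textbf{Case 3: Polynomial Decay.} Suppose $n\ge T$, $r_k\asymp k^{-a}$ for $k\le n$, and $\omega_q\asymp q^{-b}$. Then $D_T\asymp T^{1/(1+\min\{2a,2b+1\})}$. The harder of the two structures sets the exponent, and their complexities do not multiply. This is the gain from the levels in~\eqref{eq:chain}.

\paragraph{Comparison with Quadratic Penalties.} Take a path on $n\ge T$ users with $\psi_{i,i+1}(s)=s$ and $\psi_{i0}\equiv0$, and linear arms in the unit disc. Case 2 gives $1/(2k)\le r_k\le1/k$ for $k\le n$. Hence $D_T\asymp T^{1/3}$, and \texttt{Tree-GP} attains the minimax regret $\tilde\Theta(T^{2/3})$.

Now consider any penalty~\eqref{eq:lap}, on any graph over these users, that is at most $1$ on this class. It is at most $1$ on half the indicator of each user. By homogeneity its radii are at least $1/(2\sqrt k)$ for $k\le n$, so its separation dimension is $\Omega(\sqrt T)$. By Theorem~\ref{thm:lower}, every regret bound that holds uniformly over its ball is $\Omega(T^{3/4})$. So no sharper worst-case analysis under the assumptions of~\cite{wu} can give the rate $T^{2/3}$ on this class.

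\begin{remark}[Limitations]
\texttt{Chain-GP} and the algorithm behind Theorem~\ref{thm:linear} are not polynomial-time. We do not determine the optimal dependence on $M$ for general kernels. Our bounds contain powers of $\log n$ and are worst-case over sequences of users and arms, whereas~\cite{wu} evaluate $\deff$ on the realized sequence.
\end{remark}

\appendix

\section{Related Work}\label{sec:related}

\paragraph{Bandits with Graph Homophily} The works~\cite{gang,horde,yang,wu} use quadratic penalties. Sessa et al.~\cite{sessa} sharpen the confidence intervals for the multitask kernel of a clique, and leave other graphs open. Dhouib et al.~\cite{lasso} apply a total variation regularizer to clustered linear rewards, under distributional conditions on the contexts. Our bounds need no such conditions and no exact clusters.

\paragraph{Kernel and Linear Contextual Bandits} For a single RKHS ball, there are known ways to save a factor $\sqrt{\deff}$ with finitely many arms. SupKernelUCB~\cite{valko} does so for oblivious arm sets, as Wu and Amini note. SquareCB~\cite{squarecb} does so for adaptive arm sets at a cost of $\sqrt M$. We do not claim that saving as new. For adaptive linear bandits with $2\le M\le d$ and $T\ge d^2$, Jin~\cite{jin} proves that the rate is $\tilde\Theta(M^{1/4}\sqrt{dT})$, which is sharper in $M$ than Theorem~\ref{thm:chain}. Ma and Scarlett~\cite{ma} prove a lower bound for general kernels with one user and all arms available. To apply a kernel or linear result to $\Cc_\psi$, one must first enclose it in a Hilbert ball. The general reductions of~\cite{squarecb,dec} avoid this, but they need a regression bound for $\Cc_\psi$. Theorem~\ref{thm:order} is what lets us supply a nearly optimal one.

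\paragraph{Linearizing a Graph} Ordering vertices along a spanning tree is an established device in node prediction~\cite{spine,rst} and total variation denoising~\cite{dfs}. The closest earlier algorithm to \texttt{Tree-GP} is that of Herbster et al.~\cite{gaba}. They linearize a random spanning tree and obtain an adversarial multi-armed bandit algorithm with time per round logarithmic in $n$. Its regret depends on a resistance-weighted cut size; see also~\cite{fp}. We follow the same plan of ordering users and then aggregating over intervals. Our ordering is different: it is built from the penalty, it handles RKHS-valued rewards that may vary across every edge, and it is nearly optimal on each graph.

\paragraph{Sources of the Techniques} Disjointly supported test functions, and their construction from graph metrics, come from spectral graph theory~\cite{klpt,lot}. The reweighting in Appendix~\ref{sec:orderproof} is modeled on spanning trees of low crossing number~\cite{cw} and on congestion-minimizing decompositions~\cite{racke}. Chaining for online regression appears in~\cite{gg}. Mixtures over prunings are from~\cite{ctw,hs}, the ridge identity is from~\cite{zk}, and the decoupling in Lemma~\ref{lem:decision} is from~\cite{rvr,dec}. Assouad's method, maximum-volume interpolation points, and EXP4 with least-squares estimates are classical; see~\cite{book} for the bandit tools.

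\section{Proof of Theorem~\ref{thm:order}}\label{sec:orderproof}

\begin{proof}
If $r\ge1$, any ordering works with a single interval, so assume $r<1$. We first bound the number of separated points in a graph metric of small penalty. We then use such metrics to halve a set of users. Finally we iterate the halving and read off the ordering. For positive edge lengths $\ell=(\ell_e)$, let $d_\ell$ be the shortest-path metric on $\Uc\cup\{0\}$.

\paragraph{Step 1: Counting Separated Points.}
Suppose that $\sum_e\psi_e(\ell_e)\le N$ and that the users in $S'$ are pairwise more than $2r$ apart in $d_\ell$. We claim that
\begin{equation}\label{eq:pack}
|S'|\le k(N+1).
\end{equation}
Choose $r'\in(r,1]$ such that all these distances are at least $2r'$. For $a\in S'$, define $h_a=(r'-d_\ell(a,\cdot))_+$ on $\Uc\cup\{0\}$. These functions have disjoint supports, and $h_a$ attains its maximum $r'$ at $a$.

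For every edge $e=\{i,j\}$ we have $\sum_a|h_a(i)-h_a(j)|\le\ell_e$. If at most one support meets $e$, this holds because each $h_a$ is $1$-Lipschitz. Otherwise $i$ and $j$ lie in the supports of $h_a$ and $h_b$ with $a\ne b$, and the sum equals
\[
2r'-d_\ell(a,i)-d_\ell(b,j)\le d_\ell(i,j)\le\ell_e .
\]
A convex function that vanishes at $0$ is superadditive. Therefore
\[
\sum_{a\in S'}\ \sum_{e=\{i,j\}}\psi_e(|h_a(i)-h_a(j)|)\le\sum_e\psi_e(\ell_e)\le N .
\]
The inner sum exceeds $1/k$ for at most $kN$ values of $a$. At most one $a$ has $h_a(0)>0$. The remaining functions satisfy the conditions of Definition~\ref{def:radius} at height $r'>r_k$, so there are at most $k-1$ of them. This proves~\eqref{eq:pack}.

\paragraph{Step 2: Halving a Set of Users.}
Let $S\subseteq\Uc$ with $|S|>4k$. We construct a random map $c:S\to S$ with $|c(S)|\le|S|/2$ such that
\begin{equation}\label{eq:halve}
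\BE\,\#\{a\in S:\ \|f_a-f_{c(a)}\|>4r\}\le20k\qquad\text{for every }f\in\Cc_\psi .
\end{equation}
Put $N=|S|/(4k)>1$, $E=|\Ec|$ and $\tau=\lceil2E\log(2E)\rceil$. Start from weights $V_e=1$ and repeat the following $\tau$ times.
\begin{enumerate}
\item Set $\alpha_e=\dfrac{V_e}{2\sum_{e'}V_{e'}}+\dfrac1{2E}$ and $\ell_e=\max\{s\in[0,2]:\psi_e(s)\le N\alpha_e\}$. Then $\ell_e>0$ and $\sum_e\psi_e(\ell_e)\le N$.
\item Greedily choose a maximal $S'\subseteq S$ whose points are pairwise more than $2r$ apart in $d_\ell$. By~\eqref{eq:pack}, $|S'|\le2kN=|S|/2$. Join each $a\in S$ to a nearest point $c(a)\in S'$ by a shortest path $P_a$. By maximality, $P_a$ has length at most $2r$.
\item Let $n_e$ be the number of these paths that use $e$, and put $\kappa_e=n_e\ell_e/(2r|S|)$. Then $\sum_e\kappa_e\le1$. Multiply $V_e$ by $1+\kappa_e/(2E\alpha_e)$.
\end{enumerate}
The output is the map $c$ of a uniformly random iteration.

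Since $V_e/\sum_{e'}V_{e'}\le2\alpha_e$, each iteration multiplies the total weight by at most $1+1/E$. Also $\kappa_e/(2E\alpha_e)\le1$, and $1+z\ge2^z$ on $[0,1]$. Comparing the final $V_e$ with the final total weight gives
\[
\frac{\log2}{2E}\sum_{\text{iterations}}\frac{\kappa_e}{\alpha_e}\le\log E+\frac\tau E .
\]
Hence, for every edge, the average of $\kappa_e/\alpha_e$ over the iterations is at most $3/\log2<5$.

Now fix $f\in\Cc_\psi$ and one iteration. Write $\partial_e=\|f_i-f_j\|\le2$ for $e=\{i,j\}$. If $\partial_e>\ell_e$, then $\ell_e<2$, so $\psi_e(\ell_e)=N\alpha_e$. Convexity then gives $\psi_e(\partial_e)/\partial_e\ge N\alpha_e/\ell_e$. In all cases, therefore,
\[
\partial_e\le\ell_e+\frac{\ell_e\psi_e(\partial_e)}{N\alpha_e}.
\]
Summing along $P_a$ yields
\[
\|f_a-f_{c(a)}\|\le2r+\sum_{e\in P_a}\frac{\ell_e\psi_e(\partial_e)}{N\alpha_e}.
\]
The left side can exceed $4r$ only if the last sum exceeds $2r$. The number of such $a$ is at most
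\[
\frac1{2r}\sum_e\frac{n_e\ell_e\psi_e(\partial_e)}{N\alpha_e}=4k\sum_e\psi_e(\partial_e)\frac{\kappa_e}{\alpha_e}.
\]
Averaging over the iterations and using $\PEN_\psi(f)\le1$ proves~\eqref{eq:halve}.

\paragraph{Step 3: Building the Ordering.}
Let $S_0=\Uc$. While $|S_j|>4k$, apply Step 2 to $S_j$ with fresh randomness to get a map $c_j$, and set $S_{j+1}=c_j(S_j)$. The process stops at some level $j^*\le J$. Call a pair $(j,a)$ with $j<j^*$ and $a\in S_j$ \emph{long} if $\|f_a-f_{c_j(a)}\|>4r$. Applying~\eqref{eq:halve} conditionally at each level shows that the expected number of long pairs is at most $20Jk$. With probability at least $1/2$ there are at most $40Jk$.

Define the ancestors of $u$ by $b_0(u)=u$ and $b_{j+1}(u)=c_j(b_j(u))$. Sort the users lexicographically by $(b_{j^*}(u),\dots,b_0(u))$. This ordering does not depend on $f$, and each set $I_{j,a}=\{u:b_j(u)=a\}$ is an interval in it.

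Call $(j,a)$ \emph{marked} if it is long or if $j=j^*$. Cut the ordering at both ends of $I_{j,a}$ for every marked pair. The top-level sets form a partition into at most $4k$ intervals, so we get at most $4k+80Jk\le84Jk$ pieces. Two users in the same piece belong to the same marked sets. They therefore have the same lowest marked ancestor $(j,a)$. Each reaches it in at most $J$ steps, none of them long. Both reward functions are thus within $4Jr$ of $f_a$.

The construction runs at most $J\tau$ iterations. Each consists of $E$ inversions and polynomially many shortest-path computations.
\end{proof}

\section{Proofs in Analysis}

We use four lemmas, proved in Appendix~\ref{sec:lemmas}. A sequence is \emph{predictable} if its $t$-th term is determined before $\epsilon_t$ is drawn. Write $L=\log(1/\delta)$.

\begin{lemma}[Noise Bounds]\label{lem:noise}
Let $z_t\in\BR$ and $z'_t\in[0,1]$ be predictable. Each of the following holds with probability at least $1-\delta$:
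\[
2\sum_t z_t\epsilon_t\le\frac14\sum_tz_t^2+8L,\qquad\qquad
\sum_tz'_t\epsilon_t^2\le2\sum_tz'_t+4L .
\]
\end{lemma}

\begin{lemma}[From Prediction to Regret]\label{lem:decision}
Under the rule~\eqref{eq:decision}, with probability at least $1-\delta$,
\[
\Rc_T\le\eta\Big(1+\sum_te_t\Big)+\frac{AT}{4\eta}+\sqrt{2TL}.
\]
\end{lemma}

\begin{lemma}[Independent Users]\label{lem:glue}
For $k\le n$ there are distinct users $v_1,\dots,v_k$ with the following property. Whenever $g_1,\dots,g_k\in\Hc_x$ have norm at most $r_k/2$, some $f\in\Cc_\psi$ satisfies $f_{v_a}=g_a$ for all $a$.
\end{lemma}

\begin{lemma}[Independent Arms]\label{lem:arms}
If $\omega_q>0$, there are arms $\bx^{(1)},\dots,\bx^{(q)}$ and functions $\chi_1,\dots,\chi_q\in\Hc_x$ with $\chi_i(\bx^{(j)})=\BI\{i=j\}$ and $\|\chi_i\|^2\le2/\omega_q^2$.
\end{lemma}

\subsection{Proof of the Prediction Bound}

\begin{proof}[Proof of Theorem~\ref{thm:predict}]
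We first bound the error of the component $\theta$. At the pair $(\bx_t,u_t)$, let $\xi_t$, $\bar\xi_t$ and $b_t$ be the values of $\mu_{t-1}^\theta-f$, $\bar\mu^\theta_{t-1}-f$ and $\tilde f-f$. Let $\sigma_t^2$ be the posterior variance at that pair before $y_t$ is seen, and put $\nu_t=1/(1+\sigma_t^2)$. Successive Schur complements give
\[
\sum_t\log(1+\sigma_t^2)=\gamma_T^\theta,\qquad
\sum_t\nu_t(\epsilon_t-\xi_t)^2=\by^\top(\bI+\bK_T^\theta)^{-1}\by ,
\]
where $\by=(y_1,\dots,y_T)^\top$. The first identity implies $\sum_t(1-\nu_t)\le\gamma_T^\theta$. The right side of the second is the minimum of the ridge objective $\sum_t(y_t-g(\bx_t,u_t))^2+\|g\|_\theta^2$. It is therefore at most $\sum_t(\epsilon_t-b_t)^2+\|\tilde f\|_\theta^2$. Expanding the squares gives
\[
\sum_t\nu_t\xi_t^2\le\|\tilde f\|^2_\theta+T\zeta^2+\sum_t(1-\nu_t)\epsilon_t^2+2\sum_t(\nu_t\xi_t-b_t)\epsilon_t .
\]
Apply both parts of Lemma~\ref{lem:noise} and use $(\nu_t\xi_t-b_t)^2\le2\nu_t\xi_t^2+2\zeta^2$. With probability at least $1-2\delta$,
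\[
\sum_t\nu_t\xi_t^2\le2\|\tilde f\|_\theta^2+3T\zeta^2+4\gamma_T^\theta+24L .
\]
Since $|f|\le1$, we have $|\bar\xi_t|\le\min\{|\xi_t|,2\}$. Hence $\bar\xi_t^2\le\nu_t\xi_t^2+4(1-\nu_t)$, and
\begin{equation}\label{eq:component}
\sum_t\bar\xi_t^2\le2\|\tilde f\|_\theta^2+3T\zeta^2+8\gamma_T^\theta+24L .
\end{equation}

We now pass to the mixture. Let $Z_t=\exp(\frac14\sum_{s\le t}\epsilon_s^2)\sum_{\theta'}W_t^{\theta'}$, so that $Z_0=1$. Consider a component whose clipped error in round $t$ is $z\in[-2,2]$. Its term in $Z_{t-1}$ is multiplied by $\exp(-z^2/4+z\epsilon_t/2)$. The mean of this factor over $\epsilon_t$ is at most $e^{-z^2/8}\le1-z^2/16$. Average over the components with their weights, apply Jensen's inequality, and then average over $\bx_t\sim p_t$. This shows that the conditional mean of $Z_t/Z_{t-1}$, given the past and $(u_t,\Dc_t)$, is at most $1-e_t/16$.

Thus $Z_t\exp(\sum_{s\le t}e_s/16)$ is a nonnegative supermartingale. By Markov's inequality, with probability at least $1-\delta$,
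\[
\sum_te_t\le16(L-\log Z_T)\le16L+16\log\frac1{\pi_\theta}+4\sum_t(\bar\xi_t^2-2\bar\xi_t\epsilon_t).
\]
By Lemma~\ref{lem:noise}, the last term is at most $5\sum_t\bar\xi_t^2+32L$ with probability at least $1-\delta$. Substituting~\eqref{eq:component} finishes the proof.
\end{proof}

\subsection{Proof of the Regret Bound of \texttt{Chain-GP}}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Since $2^iq_i>D$, the definition of $D_T$ forces $Tr_{2^i}^2\omega_{q_i}^2/q_i\le D$. Hence $r_{2^i}\le\bar r_i$ for $0\le i\le m$, and Theorem~\ref{thm:order} applies at every level. With probability at least $1-\delta$, each level has an ordering with a good split. Condition on such orderings, and let $\theta$ select the good splits. Put $a_0\equiv0$ and
\[
\tilde f_u:=f_{a_m(u)}=\sum_{i=0}^{m-1}\big(f_{a_{i+1}(u)}-f_{a_i(u)}\big).
\]
We bound the four terms in Theorem~\ref{thm:predict}.

\emph{Approximation.} We have $q_m=1$ and $\bar r_m=\sqrt{D/T}$. So we may take $\zeta=8J\bar r_m$, which gives $T\zeta^2=64J^2D$.

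\emph{Norm.} The $i$-th summand of $\tilde f_u$ depends on $u$ only through $a_{i+1}(u)$, which takes at most $n_i:=168J2^i$ values. Its norm is at most $8J\bar r_i$. For $i\ge1$ this holds because the split is good, and for $i=0$ it follows from~\eqref{eq:r1}. For $i<m$ we have $2^i\le D$, so $n_iq_i\le336JD$. The kernel $K^\theta$ has a feature map with one copy of $\sqrt{s_i}\varphi$ for each level $i$ and each value of $a_{i+1}$. Therefore
\[
\|\tilde f\|_\theta^2\le\sum_{i<m}\frac{n_i(8J\bar r_i)^2}{s_i}=64J\sum_{i<m}n_iq_i\le CmJ^2D .
\]

\emph{Information gain.} Fix $i<m$ and $\varepsilon>0$. Project $\varphi$ onto the span of at most $q_i-1$ features that nearly attain $\omega_{q_i}$. This writes $K_x$ as a kernel of rank less than $q_i$ plus a kernel with diagonal at most $\omega_{q_i}^2+\varepsilon$. The level-$i$ part of $\bK_T^\theta$ is then a sum of two positive semidefinite matrices. The first has rank at most $n_iq_i$ and trace at most $s_iT\le JT$. The second has trace at most $s_iT(\omega_{q_i}^2+\varepsilon)$, and $s_iT\omega_{q_i}^2\le JD$. On positive semidefinite matrices, $\log\det(\bI+\cdot)$ is subadditive and bounded by the trace. Letting $\varepsilon\to0$ gives
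\[
\gamma_T^\theta\le\sum_{i<m}\big(n_iq_i\log(1+JT)+JD\big)\le CmJD\log(1+JT).
\]

\emph{Prior.} An ordering has at most $n^s$ splits into at most $s$ intervals. Since $\sum_{i\le m}2^i\le4D$,
\[
\log(1/\pi_\theta)\le m\log\lceil\log_2(m/\delta)\rceil+336JD\log n .
\]

Both $m$ and $J$ are $\Oc(\Lambda)$. Theorem~\ref{thm:predict} therefore gives $\sum_te_t\le C\Lambda^3D$. Lemma~\ref{lem:decision}, with the stated $\eta$ and with $A\ge1$, gives the regret bound. The total failure probability is at most $6\delta$.
\end{proof}

\subsection{Proof of the Regret Bound of \texttt{Tree-GP}}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $k=\lfloor D\rfloor+1\le2D$. Taking $q=1$ in the definition of $D_T$ shows that $r_k\le\sqrt{D/T}$. With probability at least $1-\delta$, one of the orderings has a good split into $s\le84Jk$ intervals. Condition on this.

In the tree of that ordering, expand exactly the nodes that are not contained in one interval of the split. Each depth has at most $s-1$ such nodes, so the resulting pruning $\theta$ has at most $2sJ$ nodes. Hence $\log(1/\pi_\theta)\le\log R+2sJ$.

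Let $\tilde f_u$ be the reward function of the first user in the leaf that contains $u$. Then $\|\tilde f\|_\theta^2\le2sJ$, and we may take $T\zeta^2=64J^2D$. After reordering the rounds, the Gram matrix is block diagonal with at most one block per leaf, so $\gamma_T^\theta\le2sJ\gamma_T^x$. Since $\gamma_T^x\ge\log2$, Theorem~\ref{thm:predict} gives $\sum_te_t\le C\Lambda^2\gamma_T^xD$. Lemma~\ref{lem:decision} completes the proof.
\end{proof}

\subsection{Proof of the Lower Bound}

We use a standard consequence of Pinsker's inequality. If two laws have Kullback--Leibler (KL) divergence at most $1/2$, then every test between them has average error probability at least $1/4$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $k\le n$ and $q\ge1$ with $\omega_{q+1}>0$. Take users $v_1,\dots,v_k$ from Lemma~\ref{lem:glue}. Take $q+1$ arms and functions from Lemma~\ref{lem:arms}, indexed by $0,\dots,q$. The environment cycles through the pairs $(a,i)\in[k]\times[q]$, presenting user $v_a$ with the arms $\{\bx^{(0)},\bx^{(i)}\}$. Each pair occurs at most $N=\lceil T/(kq)\rceil$ times.

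Draw independent uniform signs $z_{ai}$ and put
\[
\varepsilon=\min\Big\{\frac1{2\sqrt N},\ \frac{r_k\omega_{q+1}}{6\sqrt q}\Big\},\qquad
g_a=\varepsilon\sum_{i=1}^qz_{ai}\chi_i .
\]
Then $\BE\|g_a\|^2\le2q\varepsilon^2/\omega_{q+1}^2\le r_k^2/18$. So $\|g_a\|>r_k/2$ with probability less than $1/4$, and in that case we replace $g_a$ by $0$. Lemma~\ref{lem:glue} now gives a random $f\in\Cc_\psi$.

Consider a round with pair $(a,i)$, and condition on all signs except $z_{ai}$. With probability at least $1/2$, neither value of $z_{ai}$ causes $g_a$ to be replaced. On this event, the two instances agree on all offered user--arm pairs except $(\bx^{(i)},v_a)$, where the means are $\pm\varepsilon$. The arm $\bx^{(0)}$ has mean $0$ in both. By the chain rule, the KL divergence between the two histories is at most $2N\varepsilon^2\le1/2$. The learner thus picks the worse arm with probability at least $1/4$, at a cost of $\varepsilon$. Summing over rounds,
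\[
\BE\Rc_T\ge\frac{\varepsilon T}8\ge c\sqrt{T\min\{kq,\ Tr_k^2\omega_{q+1}^2/q\}} .
\]
The last step uses $N\le2T/(kq)$ if $kq\le T$. If $kq>T$, then $N=1$ and $\varepsilon$ equals the second term of its minimum.

Let $(k,q^*)$ attain $D_T$. If $q^*\ge2$, take $q=q^*-1$, and the minimum above is at least $D_T/2$. If $q^*=1$, take $q=1$, and it is at least $\omega_2^2D_T$.
\end{proof}

\subsection{Proof of the Rate for Linear Arms}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Lower bound.} Fix $k\le n$ and use standard Gaussian noise. Cycle through the users of Lemma~\ref{lem:glue}, so that each occurs at most $N=\lceil T/k\rceil$ times. Always offer the arms $\{\pm d^{-1/2}\}^d$. Let $g_a=\varepsilon z_a/\sqrt d$, where the $z_a$ are independent and uniform on $\{\pm1\}^d$, and where $\varepsilon=\min\{r_k/2,\ d/(2\sqrt N)\}$.

Flipping one sign changes the mean rewards of one presented user by $2\varepsilon/d$. The KL divergence is therefore at most $2N\varepsilon^2/d^2\le1/2$. In each round, each coordinate of $\bx_t$ has the wrong sign with probability at least $1/4$, and each wrong sign costs $2\varepsilon/d$. Hence $\BE\Rc_T\ge\varepsilon T/2\ge c\min\{d\sqrt{kT},Tr_k\}$.

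\emph{Upper bound.} If $d\sqrt T>\Phi_T$, then $Tr_1\le\Phi_T$, and every policy has regret at most $2\Phi_T$. Otherwise let $k$ be the least integer with $d\sqrt{kT}>\Phi_T$. Then $d\sqrt{kT}\le\sqrt2\,\Phi_T$. Also $r:=\Phi_T/T$ lies in $[T^{-1/2},1]$ and satisfies $r\ge r_k$.

Draw $\lceil\log_2(2T)\rceil$ independent $(k,r)$-orderings. The event that none has a good split contributes at most $1\le\Phi_T$ to the expected regret. An \emph{expert} consists of one ordering, a split into at most $84Jk$ intervals, and one vector per interval from a fixed $r$-net of the unit ball of size at most $(3/r)^d$. It recommends the arm that is best for the vector assigned to $u_t$. The logarithm of the number of experts is at most $H:=Ckd\log^2(2nT)$. If a good split exists, some expert loses at most $2(8J+1)r$ in every round.

It remains to compete with that expert. Let $\eta=\sqrt{H/(dT)}$. We may assume $\eta d\le1/2$, since otherwise $2T\le4\sqrt{dTH}$. By the Kiefer--Wolfowitz theorem~\cite[Chapter 21]{book}, $\Dc_t$ carries a distribution whose second-moment matrix $S$ has range $\mathrm{span}\,\Dc_t$ and satisfies $\bx^\top S^+\bx\le d$ on $\Dc_t$. Here $S^+$ is the pseudoinverse. Sample from this distribution with probability $\eta d$, and otherwise follow an expert drawn by exponential weights. Let $\Sigma_t$ be the second-moment matrix of the resulting arm. Multiply the weight of an expert that recommends $\bx$ by $e^{zy_t}$, where $z=\eta\,\bx^\top\Sigma_t^+\bx_t$.

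Then $|z|\le1$, and the conditional means of $zy_t$ and $z^2$ are $\eta f_{u_t}(\bx)$ and $\eta^2\bx^\top\Sigma_t^+\bx$. Moreover $e^{zy_t}-1-zy_t\le z^2e^{|y_t|}$, and the mean of $e^{|y_t|}$ given $\bx_t$ is at most $2e^{3/2}<9$. The weighted average of $\bx^\top\Sigma_t^+\bx$ over the experts is at most $d/(1-\eta d)\le2d$. Telescoping the logarithm of the total weight shows that the expected regret to any fixed expert is at most
\[
H/\eta+18\eta dT+2\eta dT=21\sqrt{dTH},
\]
where the third term pays for exploration. The total expected regret is at most $21\sqrt{dTH}+2(8J+1)\Phi_T+1\le C\Phi_T\log(2nT)$.
\end{proof}

\subsection{Proof of the Comparison with the Effective Dimension}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
By~\cite[Theorem 2.1]{wu}, the squared RKHS norm of the stated kernel is $B_\rho^2\PEN_\psi$. Let $(k,q)$ attain $D_T$. Take $h_a$ from Definition~\ref{def:radius}, with maximum at $v_a$, and take $\chi_i$ from Lemma~\ref{lem:arms}. Among the $kq$ pairs $(\bx^{(j)},v_b)$, the function $(\bx,u)\mapsto h_a(u)\chi_i(\bx)/r_k$ equals $1$ at $(\bx^{(i)},v_a)$ and $0$ at the others. Its squared norm is at most $\beta:=2B_\rho^2/(kr_k^2\omega_q^2)$.

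Keep $N=\min\{kq,T\}\ge D_T$ of these pairs, and let $\bG$ be their Gram matrix. It is invertible because the interpolants above exist. The diagonal entries of $\bG^{-1}$ are the least squared norms of such interpolants, so $\tr\bG^{-1}\le N\beta$. Play each pair at least $\lfloor T/N\rfloor\ge T/(2N)$ times. For $b>0$ the map $s\mapsto\log(1+b/s)$ is convex and decreasing. Jensen's inequality over the eigenvalues of $\bG^{-1}$ therefore gives
\[
\gamma_T^{\max}\ge\log\det\Big(\bI+\frac{T\bG}{2N\lambda}\Big)\ge N\log\Big(1+\frac T{2N\lambda\beta}\Big)\ge\frac12\min\Big\{N,\frac T{2\lambda\beta}\Big\}.
\]
Since $Tkr_k^2\omega_q^2=kq\cdot Tr_k^2\omega_q^2/q\ge D_T^2$, the right side is at least $\frac12\min\{D_T,\ D_T^2/(4\lambda B_\rho^2)\}$. So either $D_T\le2\gamma_T^{\max}$ or $D_T^2\le8\lambda B_\rho^2\gamma_T^{\max}$. Each implies the first claim.

For the second claim, always serve the user with the largest diagonal entry of $(\bL+\rho\bI)^{-1}$. Then apply $\log(1+bs)\ge\min\{1,b\}\log(1+s)$, with $b=K_{\max}/\lambda$, to each eigenvalue $s$ of the arm Gram matrix.
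\end{proof}

\section{Proof of Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
By Assumption~\ref{as:noise}, $\exp(\sum_t(z_t\epsilon_t/4-z_t^2/32))$ has mean at most $1$. Markov's inequality gives the first bound. For an independent standard Gaussian $g$ we have, conditionally, $\BE e^{\epsilon_t^2/4}=\BE e^{g\epsilon_t/\sqrt2}\le\BE e^{g^2/4}=\sqrt2$. Jensen's inequality gives $\BE e^{z'_t\epsilon_t^2/4}\le2^{z'_t/2}\le e^{z'_t/2}$. So $\exp(\sum_t(z'_t\epsilon_t^2/4-z'_t/2))$ has mean at most $1$, which gives the second bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decision}}
\begin{proof}
We show that the minimum of~\eqref{eq:decision} is at most $A/(4\eta)+\eta/T$. We may work in the span of $\varphi(\Dc_t)$, so the maximum is over a compact set. The payoff is continuous and is affine in $p$. By the minimax theorem, it suffices to find a suitable $p$ for each distribution of $(g,\bx^*)$.

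Let $p$ be the law of $\bx^*$, and draw $\bx\sim p$ independently. Put $\bar g=\BE g$, $\Sigma=\BE\,\varphi(\bx)\otimes\varphi(\bx)$ and $Q=\Sigma+\bI/T$. Then
\[
\BE[g(\bx^*)-g(\bx)]=\BE\langle g-\bar g,\varphi(\bx^*)\rangle\le\eta\,\BE\|g-\bar g\|_Q^2+\frac{\tr(\Sigma Q^{-1})}{4\eta}.
\]
A mean minimizes squared error, and $\BE\|g-\bar g\|^2\le1$. Hence $\BE\|g-\bar g\|_Q^2\le\BE(g(\bx)-\hat y_t(\bx))^2+1/T$.

Next we check that $\tr(\Sigma Q^{-1})\le A$. This trace is at most the rank of $\Sigma$, hence at most $M$. For the other bound, draw features $\varphi_1,\dots,\varphi_T$ independently according to $p$. Put $U_s=\bI+\sum_{j<s}\varphi_j\otimes\varphi_j$ and $z_s=\langle\varphi_s,U_s^{-1}\varphi_s\rangle\le1$. Operator convexity of the inverse gives $\BE U_s^{-1}\succeq(\bI+T\Sigma)^{-1}$. Therefore
\[
\tr(\Sigma Q^{-1})\le\sum_{s\le T}\BE z_s\le2\,\BE\sum_{s\le T}\log(1+z_s)\le2\gamma_T^x .
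\]

Taking $g=f_{u_t}$ in~\eqref{eq:decision} now bounds the conditional mean of $\Delta_t$ by $\eta e_t+A/(4\eta)+\eta/T$. Sum over $t$ and apply the Azuma--Hoeffding inequality to $\Delta_t\in[0,2]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:glue}}
\begin{proof}
Take $h_1,\dots,h_k$ from Definition~\ref{def:radius}, and choose $v_a$ with $h_a(v_a)=r_k$. Set $f_u=\sum_ah_a(u)g_a/r_k$. The supports are disjoint, so $f_{v_a}=g_a$ and $\|f_u\|\le1$. For an edge $\{i,j\}$ we have $\|f_i-f_j\|\le\frac12\sum_a|h_a(i)-h_a(j)|$, and at most two terms of this sum are nonzero. By convexity, $\PEN_\psi(f)\le\frac12\sum_a\PEN_\psi(h_a)\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:arms}}
\begin{proof}
Since $\omega_q>0$, the supremum of the Gram determinant of $q$ arms is positive, and it is at most $1$. Choose arms whose determinant is at least half this supremum. Let $g_i$ be the component of $\varphi(\bx^{(i)})$ orthogonal to the other $q-1$ features. The determinant equals $\|g_i\|^2$ times the Gram determinant of those features. Replacing $\bx^{(i)}$ by any other arm at most doubles it. So every feature lies within $\sqrt2\|g_i\|$ of the span of those $q-1$ features, and $\|g_i\|^2\ge\omega_q^2/2$. Take $\chi_i=g_i/\|g_i\|^2$.
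\end{proof}

\section{Recursive Update for \texttt{Tree-GP}}\label{sec:recursion}

Each tree node $I$ keeps a GP with kernel $K_x$, fitted to the past rounds whose user lies in $I$. Let $\bar\mu^I$ be its clipped mean. Let $P_I$ be the exponential of $-1/4$ times its cumulative squared prediction loss on those rounds. For any pruning that has $I$ as a leaf, $\bar\mu^\theta(\cdot,u)=\bar\mu^I$ for all $u\in I$. Hence $W^\theta=\pi_\theta\prod_IP_I$, where the product is over the leaves of the pruning.

For a singleton, put $Z_I=P_I$ and $Y_I=P_I\bar\mu^I$. For a node with children $I'$ and $I''$, put
\[
Z_I=\tfrac12P_I+\tfrac12Z_{I'}Z_{I''},\qquad\qquad
Y_I=\tfrac12P_I\bar\mu^I+\tfrac12Y_{I'}Z_{I''}\quad\text{if }u_t\in I'.
\]
By induction, $Z_I$ is the total weight of the prunings rooted at $I$. For $I\ni u_t$, the function $Y_I$ is the corresponding weighted sum of predictions. Therefore $\hat y_t=\sum Y_{\mathrm{root}}/\sum Z_{\mathrm{root}}$, with sums over the $R$ trees. Only nodes that contain $u_t$ need $Y_I$, and only they change $Z_I$. Each tree has at most $J$ such nodes.

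\end{document}
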